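# Optimal Oracle Complexity of Randomized Subspace and Coordinate Methods under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized subspace method sees only $r$ directional derivatives of each stochastic gradient in $\mathbb R^d$. We determine how the choice of directions affects the minimax complexity of smooth nonconvex optimization in high dimension. The noise has a bounded $p$-th moment, $p\in(1,2]$, and effective dimension $\kappa$. We first show that Haar subspaces are optimal among all adaptive linear sketches. We then show that the best block-coordinate method costs more by a factor of exactly $\Theta(\min\{\kappa,d/r\}^{(2-p)/(2p-2)})$. This gap is absent under finite variance and becomes an arbitrarily high power of $d$ as $p\to1$. For $\kappa=d$, the same formula holds for freely chosen sets of $r$ coordinates whenever $p>4-2\sqrt2$, and it fails for every $p<4-2\sqrt2$.

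## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}F(x),$$
where $F$ is smooth, possibly nonconvex, and accessible through unbiased stochastic gradients $g_k$. With forward-mode differentiation or compressed communication, an iteration reveals only a sketch $P_k^\top g_k$, where $P_k\in\mathbb R^{d\times r}$. The two standard choices of $P_k$ are a Haar-random subspace [7] and a block of coordinates [11]. Coordinates are much cheaper to sample and apply, so it matters whether anything is lost by using them.

Omiya, Poirion and Takeda [12] studied Haar subspaces under heavy-tailed noise and proved upper bounds for a normalized method, RS-NSGD. Their proofs use rotational invariance, and they ask whether similar guarantees hold for Gaussian or block-coordinate sketches. We take up the question underneath theirs: *what is the best oracle complexity that each kind of sketch allows?*

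Following Liu [8], we describe the noise by its $L^p$ size $\sigma$ in norm and its largest $L^p$ size $\nu$ along a unit vector. The ratio $\kappa=\sigma^2/\nu^2$ is its effective dimension. The assumption of [12] is the case $\kappa=1$, while noise spread evenly over all directions has $\kappa$ of order $d$. With smoothness $L$, initial gap $\Delta$ and target gradient norm $\epsilon$, put
$$q=\frac p{p-1},\qquad \mathcal N=\frac{L\Delta}{\epsilon^2}\,\kappa\Big(\frac\nu\epsilon\Big)^{q},\qquad p_*=4-2\sqrt2\approx1.17 .$$

**Table 1.** Directional derivatives needed for $L$-smooth objectives. The lower bounds hold in high dimension, against all adaptive randomized algorithms.

| Sketch | Reference | Oracle complexity | Matching lower bound |
|---|---|---|---|
| Haar (RS-NSGD) | [12] | $d\mathcal N\kappa^{q/2-1}$ | |
| Arbitrary (attained by Haar) | Theorem 4.1 | $d\mathcal N$ | ✓ |
| Block-coordinate | Theorem 5.1 | $d\mathcal N\min\{\kappa,d/r\}^{q/2-1}$ | ✓ |
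| Any $r$ coordinates ($\kappa=d$, $p>p_*$) | Theorem 5.3 | $d\mathcal N(d/r)^{q/2-1}$ | ✓ |

**Why coordinates lose information.** Damping large gradients creates bias. After averaging over a Haar subspace, the damping multiplies the whole gradient by a scalar, so its bias is governed by $\nu$. Damping coordinates separately destroys the cancellations that make $\nu$ small. We show that no other processing of the coordinates avoids this loss. The proof builds a noise distribution with small directional moments whose coordinates look symmetric except on a very rare event.

The contributions, also listed in Table 1, are the following.

- **Optimality of Haar subspaces.** We prove matching upper and lower bounds for general sketches, including the dependence on the smoothness matrix. For $\kappa=1$, they show that the tuned in-expectation rate of [12] is optimal.
- **The exact cost of block-coordinate sketches.** We prove matching bounds for all $p$, $r$ and $\kappa$. For example, at $p=4/3$, $r=1$ and $\kappa=d$, every coordinate method needs $\Omega(d)$ times as many oracle calls as the Haar method.
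- **A sharp threshold in the tail index.** Choosing the coordinates freely gains nothing when $p>p_*$. When $p<p_*$, freely chosen pairs are polynomially better than fixed blocks, although they remain polynomially worse than Haar subspaces.

Appendix A discusses earlier work.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $x_S$ for the restriction of $x$ to the coordinates in $S$, and $\odot$ for the entrywise product. The $L^p$ size of $X$ is $(\mathbb E\|X\|^p)^{1/p}$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$.

## 2 Preliminaries

### 2.1 Oracle complexity

At each iteration, an algorithm chooses a point $x$ and a matrix $P\in\mathbb R^{d\times r}$, using its past observations and its own randomness. It receives $P^\top g$, where $g$ is a fresh sample from a distribution that depends on $x$. Function values are not revealed. As in [12], $N$ iterations cost $rN$ oracle calls. The algorithm succeeds if its output satisfies $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $2/3$.

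We compare the least cost of succeeding on every instance under three rules:

- $\mathrm{OC}_{\rm all}(r)$: the matrix $P$ is arbitrary.
- $\mathrm{OC}_{\rm crd}(r)$: the matrix $P$ selects any set of at most $r$ coordinates.
- $\mathrm{OC}_{\rm blk}(r)$: the matrix $P$ selects one block of a fixed partition into $m=d/r$ blocks of size $r$.

### 2.2 Properties of Haar matrices

A Haar sketch consists of $r$ columns of a uniformly random orthogonal matrix, multiplied by $\sqrt{d/r}$. Its law is invariant under left multiplication by orthogonal matrices, and $P^\top P=(d/r)I$. For a unit vector $v$, the variable $Z=\|P^\top v\|^2$ satisfies
$$\mathbb EZ=1,\qquad \mathbb EZ^2=\frac{d(r+2)}{r(d+2)}\le3,\qquad \mathbb EZ^{3/2}\le2. \tag{1}$$

### 2.3 Problem setting and assumptions

**Assumption 2.1 (Objective).** The gradient of $F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$. There is a matrix $\mathbb L\succeq0$ with $\|\mathbb L\|\le L$ and $\operatorname{tr}\mathbb L\le\rho L$ such that, for all $x,v$,
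$$F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\tfrac12v^\top\mathbb Lv .$$

Here $1\le\rho\le d$, and $\rho=d$ is ordinary $L$-smoothness.

**Assumption 2.2 (Noise).** At every $x$, the noise $\zeta=g-\nabla F(x)$ satisfies
$$\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^p\le\sigma^p,\qquad \sup_{\|v\|=1}\mathbb E|\langle v,\zeta\rangle|^p\le\nu^p .$$

Averaging the last bound over a Gaussian vector supported on $S$ gives
$$\mathbb E\|\zeta_S\|^p\le(2|S|)^{p/2}\nu^p. \tag{2}$$
We therefore take $1\le\kappa\le d$. Up to constants, $\kappa=d$ is the weak-moment model of [4]. By Jensen's inequality, every noise law that is invariant under permutations and sign changes of the coordinates admits $\kappa=d$.

Throughout, $d\ge2$ and $\epsilon\le c\min\{\nu,\sqrt{L\Delta}\}$ for a small constant $c$. The lower bounds involve the dimension threshold
$$d_0=C\,(L\Delta/\epsilon^2)^2\log(d\sigma/\epsilon),$$
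with a large constant $C$. The upper bounds do not need it.

## 3 Softly Normalized Subspace Methods

We use the scaling-function framework of [12], with one sample per iteration and a damped normalization.

**Algorithm 1.** Start at $x_0=0$. For $k=0,\dots,N-1$, draw a sketch $P_k$ independently of the past and set
$$x_{k+1}=x_k-\eta\,\frac{\lambda P_kP_k^\top g_k}{\lambda+\|P_k^\top g_k\|}.$$
Return one of $x_0,\dots,x_{N-1}$ uniformly at random.

The Haar version draws a Haar sketch. The block version draws a uniformly random block $B$ and uses the direction $m\lambda g_B/(\lambda+\|g_B\|)$. Appendix B specifies $\eta$ and $\lambda$.

## 4 Optimal Complexity of General Sketches

The proofs for this section are in Appendices B and C.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the Haar version of Algorithm 1 succeeds with $O((r+\rho)\mathcal N)$ oracle calls. If $\rho\ge\max\{\kappa,d_0\}$, then*
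$$\mathrm{OC}_{\rm all}(r)\asymp(r+\rho)\,\mathcal N .$$

The upper bound also holds for sketches with independent Gaussian entries of variance $1/r$. For $\rho=d$, the cost is of order $d\mathcal N$ for every $r$. A Haar method can thus reduce its subspace to a single direction without increasing the order of its total cost.

In our notation, the tuned in-expectation bound of [12] is $(r+\rho)\mathcal N\kappa^{q/2-1}$. It is optimal when $\kappa=1$, and Algorithm 1 improves on it by the factor $\kappa^{q/2-1}$ in general.

## 5 Optimal Complexity of Coordinate Sketches

The proofs for this section are in Appendices B, C and D.

### 5.1 Fixed blocks

**Theorem 5.1.** *Let $\rho=d$ and $\max\{\kappa,d/r\}\ge d_0$. For every $p\in(1,2]$,*
$$\mathrm{OC}_{\rm blk}(r)\asymp d\,\mathcal N\,\min\{\kappa,\,d/r\}^{\frac{2-p}{2(p-1)}} .$$

The exponent equals $q/2-1$. Blocks match Haar subspaces when $p=2$ or $\kappa=1$, so the gap cannot be seen under finite variance or under a norm moment bound alone. At $r=1$ the complexity is $dL\Delta\epsilon^{-2}(\sigma/\epsilon)^q$, which does not involve $\nu$. Single coordinates gain nothing from the noise being spread out.

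When $\rho=d$, a block method can close the gap by reading the whole gradient. When $\rho$ is smaller, there may be no block size that closes it.

**Corollary 5.2.** *Let $\rho=\kappa=\lceil d^{2/q}\rceil\ge d_0$. For every block size $r$, including $r=d$,*
$$\mathrm{OC}_{\rm blk}(r)\gtrsim d^{(2-p)/p}\;\mathrm{OC}_{\rm all}(1).$$
*This holds even if $\mathbb L$ is diagonal and known to the block method.*

### 5.2 Freely chosen coordinates

An algorithm that chooses its coordinates freely can observe the joint law of every pair. Whether this helps depends on the tail index.

**Theorem 5.3.** *Let $\rho=\kappa=d\ge d_0$.*

1. *If $p>p_*$ or $r=1$, then $\mathrm{OC}_{\rm crd}(r)\asymp d\mathcal N(d/r)^{q/2-1}$.*
2. *If $p\le p_*$, then $\mathrm{OC}_{\rm crd}(r)\gtrsim d\mathcal N(d/r)^2$.*
3. *If $p<p_*$, then*
$$\mathrm{OC}_{\rm crd}(2)\lesssim d\mathcal N\,d^{\,q/2-1-\gamma}\log^2d,\qquad \gamma=\frac{p^2-8p+8}{4-3p}>0 .$$

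Part 3 shows that the threshold in part 1 cannot be lowered. The lower bounds also apply to sparse sketches, since a matrix with $s$ nonzero rows reveals no more than $s$ coordinates do. For $p>p_*$, a one-direction method must use directions with $\Omega(d^{(2-p)/p})$ nonzero entries to match the Haar rate.

**The mechanism.** Consider a rare event on which some coordinates equal $\Lambda$ and twice as many equal $-\Lambda/2$. The entries are centered on this event, so they largely cancel along any fixed direction. Add a more frequent event of the same kind at scale $\Lambda/2$, and continue downward through the scales. In each single coordinate, the negative atom of one scale balances the positive atom of the next.

The mean of the whole vector then comes from the last and most frequent scale. The asymmetry of a single coordinate comes only from the first and rarest one. Pairs of coordinates do reveal the intermediate scales, and symmetric noise can mask this leak when $p>p_*$.

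## 6 Conclusion

Under infinite variance, dense subspaces extract information that coordinate sketches cannot, and we have determined the size of this advantage up to constants. The exact complexity for freely chosen coordinates remains open when $p\le p_*$ and $r\ge2$. Our lower bounds also use high dimension, one sketch per sample, and a general unbiased oracle whose noise depends on $x$. They do not cover methods that reuse smooth sample functions.

## Appendix A. Related Work

### A.1 Subspace and coordinate methods

Kozak et al. [7] observed that Haar sketches preserve gradient norms more reliably than coordinate sketches. Omiya et al. [12] proved the heavy-tailed bounds that motivated this paper, and our upper bound adapts their symmetry argument. Acharya et al. [1] showed that uniform sampling is optimal among adaptive coordinate rules for convex problems with bounded gradients. Peng et al. [13] proved trace-dependent lower bounds for noiseless values and projected gradients. We know of no earlier separation between dense and coordinate sketches that is caused by heavy tails.

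### A.2 Heavy-tailed noise

With full gradients and $\kappa=1$, the optimal rate is $L\Delta\epsilon^{-2}(\sigma/\epsilon)^q$ [6, 16]. Directional moments were studied for mean estimation in [4]. Liu [8] introduced Assumption 2.2 to convex optimization with full gradients. The refined bias estimate $\nu(\sigma/\lambda)^{p-1}$, and the resulting gain in $\kappa$, are due to that work. Our question is which sketches preserve the gain. Robust estimation with missing coordinates is studied in [5], under finite variance.

### A.3 Lower-bound constructions

Chains along hidden directions come from [3], and their combination with rare informative replies comes from [2, 16]. Xia and Yuan [15] pair a chain with a separate block of variables that holds one estimation problem per link. They obtain an $\Omega(d\epsilon^{-4})$ zeroth-order bound under finite variance. Our hard function has the same two-block architecture. Its gates are different, because we need every coordinate of the hidden part of the gradient to be small. The multiscale noise of Appendix C.4 and the estimator of Appendix D are the main new ingredients.

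## Appendix B. Missing Proofs for the Upper Bounds

**Lemma B.1.** *Let $x_{k+1}=x_k-\eta G_k$ with bounded $G_k$, and write $\mu=\nabla F(x_k)$. Suppose that, conditionally on the past,*
$$\langle\mu,\mathbb EG_k\rangle\ge \frac D5-\frac{\epsilon\|\mu\|}{100},\qquad \mathbb E\,G_k^\top\mathbb LG_k\le K(D+V),$$
*where $D\ge\|\mu\|\min\{\|\mu\|,\epsilon\}$ may depend on $x_k$, and $K$ and $V\ge\epsilon^2$ are fixed. With $\eta=\epsilon^2/(50KV)$ and $N=\lceil2500KV\Delta/\epsilon^4\rceil$, a uniformly random iterate succeeds.*

*Proof.* We have $\epsilon\|\mu\|\le D+\epsilon^2$ and $\eta K(D+V)/2\le(D+\epsilon^2)/100$. The conditional expected decrease of $F$ is therefore at least $\eta(9D-\epsilon^2)/50$. Summing over $k$ gives $\mathbb ED\le2\epsilon^2/9$ at a random iterate. Since $\|\mu\|>\epsilon$ implies $D>\epsilon^2$, Markov's inequality finishes the proof. ∎

We also need a bias estimate. Let $\chi$ be an $a$-Lipschitz function with values in $[0,1]$, and let $g=\mu+\zeta$. Then
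$$\big\|\mathbb E[\chi(\|g\|)g]-\mathbb E[\chi(\|g\|)]\mu\big\|\le\nu(a\sigma)^{p-1}. \tag{3}$$
Indeed, the vector on the left is $\mathbb E[\delta\zeta]$, where $\delta=\chi(\|g\|)-\chi(\|\mu\|)$. We have $\mathbb E|\delta|^q\le\mathbb E|\delta|^p\le(a\sigma)^p$, and Hölder's inequality along each unit vector gives (3).

### B.1 The upper bound in Theorem 4.1

Take $\lambda=2\sigma(100\nu/\epsilon)^{1/(p-1)}\ge\sigma$ and $D=\|\mu\|\min\{\|\mu\|,\lambda\}$. Given $g$, the law of the update direction $G$ is invariant under orthogonal maps that fix $g$. Hence
$$\mathbb E_PG=\chi(\|g\|)g,\qquad \chi(t)=\mathbb E\frac{\lambda Z}{\lambda+t\sqrt Z}.$$
By (1), $\chi$ has values in $[0,1]$ and is $(2/\lambda)$-Lipschitz. Jensen's inequality under the measure weighted by $Z$ gives $\chi(t)\ge\lambda/(\lambda+2t)$. A second use of Jensen's inequality gives
$$\mathbb E\chi(\|g\|)\ge\frac{\lambda}{\lambda+2\|\mu\|+2\sigma}\ge\frac15\min\{1,\lambda/\|\mu\|\}.$$
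Together with (3), this is the first hypothesis of Lemma B.1.

By the same invariance, $\mathbb E_PGG^\top$ has one eigenvalue along $g$ and is a multiple of the identity on $g^\perp$. Put $M=\min\{\|g\|,\lambda\}^2$. By (1), the first eigenvalue is at most $3M$, and the trace is at most $dM/r$. The other eigenvalues are thus at most $2M/r$, so
$$\mathbb E_PG^\top\mathbb LG\le(3+2\rho/r)LM,\qquad \mathbb EM\le2D+2\sigma^p\lambda^{2-p}.$$
Lemma B.1 applies with $K=(6+4\rho/r)L$ and $V=\sigma^p\lambda^{2-p}\asymp\sigma^2(\nu/\epsilon)^{q-2}$. It gives $rN\lesssim(r+\rho)\mathcal N$.

For Gaussian sketches, $\mathbb EZ=1$, $\mathbb EZ^2\le3$, and the eigenvalues on $g^\perp$ are at most $M/r$. The same proof applies. ∎

### B.2 The upper bounds in Theorems 5.1 and 5.3(1)

We give two methods, one for each term of the minimum. Neither needs blocks of equal size, so both also apply with $m=\lceil d/r\rceil$. Let $\sigma_B$ be the $L^p$ size of $\zeta_B$ at the current point. The reverse Minkowski inequality in $L^{p/2}$ gives $\sum_B\sigma_B^2\le\sigma^2$.

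*First method.* Use the block version of Algorithm 1 with
$$\lambda=\frac\sigma{\sqrt m}\Big(\frac{100\nu\sqrt m}\epsilon\Big)^{1/(p-1)}\ge\sigma,\qquad D=\sum_B\|\mu_B\|\min\{\|\mu_B\|,\lambda\}\ge\|\mu\|\min\{\|\mu\|,\lambda\}.$$
The weight $\lambda/(\lambda+\|g_B\|)$ has mean at least $\frac13\min\{1,\lambda/\|\mu_B\|\}$. By (3) in each block and concavity, the total bias has norm at most
$$\nu\Big(\sum_B(\sigma_B/\lambda)^{2(p-1)}\Big)^{1/2}\le\nu\sqrt m\Big(\frac{\sigma}{\lambda\sqrt m}\Big)^{p-1}=\frac\epsilon{100}.$$
Concavity also gives $\mathbb E\|G\|^2\le2m(D+V)$, where
$$V=m^{1-p/2}\sigma^p\lambda^{2-p}\asymp\sigma^2(\nu\sqrt m/\epsilon)^{q-2}.$$
Lemma B.1 with $K=2mL$ yields $rN\lesssim d\mathcal Nm^{q/2-1}$.

*Second method.* We use majority selection [9]. Among several estimates, choose the center of the smallest ball that is centered at one of them and contains more than half of them. If more than half are within $t$ of the truth, the chosen estimate is within $3t$.

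By symmetrization, the mean of $n$ samples of $g_B$ has $L^p$ error at most $\delta_B=2\sigma_Bn^{-1/q}$. Majority selection among five such means has error above $3t$ with probability at most $10(\delta_B/t)^{3p}$. Its mean squared error is therefore $O(\delta_B^2)$. Doing this in every block with $n\asymp(\sigma/\epsilon)^q$ gives an estimate $\hat\mu$ with $\mathbb E\|\hat\mu-\mu\|^2\le\epsilon^2/10$. Smoothness gives
$$F(x-\hat\mu/L)\le F(x)-\frac{\|\mu\|^2-\|\hat\mu-\mu\|^2}{2L}. \tag{4}$$
After $\lceil20L\Delta/\epsilon^2\rceil$ such steps, a random iterate has $\mathbb E\|\nabla F\|^2\le\epsilon^2/5$ and succeeds. The cost is $O(d\mathcal N\kappa^{q/2-1})$. ∎

## Appendix C. Missing Proofs for the Lower Bounds

We first build a function that forces an algorithm to learn $T$ sign vectors in order. We then bound the information that one reply carries about the current vector.

### C.1 The hard function

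Let $\psi$ be a nondecreasing $C^2$ function with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le2$. Define
$$\varphi(s)=\int_0^s\big(1-\psi(|a|-1)\big)\,da,\qquad W(s)=150\int_0^s\psi(a-1)\psi(6-a)\,da,\qquad \Phi(s)=16+8\varphi(s/2).$$
These functions have the following properties.

- $\varphi(s)=s$ on $[-1,1]$, $|\varphi(s)|\le\min\{2,|s|\}$, $0\le\varphi'\le1$ and $|\varphi''|\le2$.
- $W=0$ on $(-\infty,1]$, $0\le W\le750$, $0\le W'\le150$, and $W'=150$ on $[2,5]$.
- $0\le\Phi\le32$, $0\le\Phi'\le4$, and $\Phi'=4$ on $[-2,2]$.

Let $v_1,u_1,\dots,v_T,u_T$ belong to $\mathcal U=\{\pm n^{-1/2}\}^n$, and put $R=600T$. Call these vectors *good* if $|\langle v_s,v_t\rangle|\le1/R$ for all $s\ne t$. For $(x,z)\in\mathbb R^n\times\mathbb R^n$, set
$$\varphi_R(x)_i=\frac R{\sqrt n}\varphi\Big(\frac{\sqrt n\,x_i}R\Big),\qquad w_t=\langle v_t,\varphi_R(x)\rangle,\qquad y_t=\langle u_t,\varphi_1(z)\rangle .$$
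Then $\|\varphi_R(x)\|\le2R$ and $\|\varphi_1(z)\|\le2$. The Jacobians $D_x$ and $D_z$ of these two maps are diagonal, with entries in $[0,1]$.

We use the smoothed minimum $\operatorname{smin}(w)=\min_\omega\{\langle\omega,w\rangle+\|\omega\|^2/2\}$, where $\omega$ ranges over the probability simplex (cf. [10]). It lies between $\min_iw_i$ and $\min_iw_i+1/2$. Its gradient belongs to the simplex and is 1-Lipschitz. Define
$$\Gamma_1=1,\qquad \Gamma_t=\psi\big(\operatorname{smin}(w_1,\dots,w_{t-1})-4\big),\qquad A_t=\Gamma_t\,\psi(3-w_t),$$
$$H_t=A_t\big[y_t+\psi(4y_t-1)\Phi(w_t)\big],\qquad f_t(x,z)=\frac{\|x\|^2+\|z\|^2}2-\sum_{s\le t}\big(W(w_s)+H_s\big).$$
The hard function is $f=f_T$.

**Lemma C.1.** *For good vectors, $f(0)-\inf f\le784T$, and $\nabla f$ is $\ell$-Lipschitz for an absolute constant $\ell$. If $\|\nabla f(x,z)\|\le1/10$, then $w_t>5$ for every $t$.*

*Proof.* The support of $A_t$ lies in the closed set where $w_t\le3$ and $w_s\ge7/2$ for all $s<t$. These sets are pairwise disjoint, so near any point at most one $H_t$ is nonzero. Since $|H_t|\le34$ and $f(0)=0$, the bound on the gap follows.

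We have $\|\nabla_w\Gamma_t\|_1\le2$ and $\|\nabla_wA_t\|_1\le4$. Thus $H=\sum_tH_t$ satisfies $\|\nabla_wH\|_1\le4\cdot34+4=140$. Put $\alpha_t=W'(w_t)+\partial_{w_t}H$ and $a=\sum_t\alpha_tv_t$. Then
$$\nabla_xf=x-D_xa,\qquad \|\alpha\|_1\le290T,\qquad \|a\|_\infty\le \frac R{2\sqrt n}.$$
Locally, $\nabla_zf=z-(\partial_{y_t}H_t)D_zu_t$ for a single index $t$.

*Smoothness.* By Gershgorin's theorem, the matrix $(v_1,\dots,v_T)$ has norm at most 2. The functions $\sum_tW(w_t)$ and $H_t$ have $O(1)$-Lipschitz gradients in $(w,y_t)$. Hence $a$ and the bounded factor $\partial_{y_t}H_t$ are locally $O(1)$-Lipschitz in $(x,z)$. The variation of $D_x$ contributes at most $(2\sqrt n/R)\|a\|_\infty\le1$, and $D_zu_t$ is 2-Lipschitz. These local bounds are uniform, so they hold globally.

*Stationary points.* Suppose that $\|\nabla f\|\le1/10$. If $|x_i|\le R/\sqrt n$, then $\varphi_R(x)_i-a_i=\partial_{x_i}f$. Otherwise $|\partial_{x_i}f|\ge R/(2\sqrt n)$, so $|\varphi_R(x)_i-a_i|\le5|\partial_{x_i}f|$. Hence $\|\varphi_R(x)-a\|\le1/2$, and
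$$|w_t-\alpha_t|\le\tfrac12+\|\alpha\|_1/R<1\quad\text{for all }t. \tag{5}$$
No $w_t$ lies in $[2,5]$, because that would give $\alpha_t\ge150-140=10$.

Suppose that some $w_t<2$, and take the first such $t$. Then $A_t=1$ near the point, so $\nabla_zf=z-bD_zu_t$ with $b\ge1$. For every real $s$,
$$1-\varphi(s)\le2|s-b\varphi'(s)|,$$
as one checks separately for $s\ge1$, $|s|\le1$ and $s\le-1$. Averaging over the values $s=nz_iu_{t,i}$ gives $1-y_t\le2\|\nabla_zf\|$. Thus $y_t\ge4/5$ and $\alpha_t=W'(w_t)+\Phi'(w_t)$. This is at least 4 if $|w_t|\le2$, and at least 0 if $w_t<-2$. Both cases contradict (5). ∎

### C.2 From information per reply to oracle complexity

Place $(x,z)$ on $2n$ fixed *active* coordinates of $\mathbb R^d$. The objective and the noise will involve only these coordinates.

A *channel* assigns to each $h\in\mathbb R^{2n}$ with $\|h\|_\infty\le4/\sqrt n$ a random vector $\Xi(h)$ with mean $h$. It has *sizes* $(\hat\sigma,\hat\nu)$ if the $L^p$ size of $\Xi(h)$ is at most $\hat\sigma$, and that of $\langle v,\Xi(h)\rangle$ is at most $\hat\nu$ for every unit $v$.

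To define its leakage, let $u$ be uniform on $\mathcal U$. In each round, a deterministic adaptive strategy chooses an allowed sketch $P$ and a matrix $M$ such that
$$\|M\|\le5,\qquad \|Mu'\|_\infty\le4/\sqrt n\quad\text{for all }u'\in\mathcal U. \tag{6}$$
It then observes $P^\top\Xi(Mu)$. The channel has *leakage* $\iota$ if the transcript $\mathcal Y$ of any $k$ rounds has mutual information $I(u;\mathcal Y)\le k\iota$.

**Proposition C.2.** *Suppose that a channel has sizes $(\sigma/(20\epsilon),\nu/(20\epsilon))$ and leakage $\iota\gtrsim(\epsilon/\sigma)^q$, and that $n\ge d_0/3$. Then every successful algorithm needs*
$$N\gtrsim\frac{L\Delta}{\epsilon^2}\cdot\frac n\iota$$
*iterations. This holds with $\mathbb L$ equal to $L$ times the projection onto the active coordinates.*

*Proof.* Take $T=\lfloor L\Delta/(78400\,\ell\epsilon^2)\rfloor$ and
$$F(\cdot)=\frac{100\ell\epsilon^2}L\,f\Big(\frac{L}{10\ell\epsilon}\,\cdot\Big).$$
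For good vectors, $F$ satisfies Assumption 2.1. Gradients are multiplied by $10\epsilon$, so we may work with $f$ and accuracy $1/10$.

*The oracle.* Let $\tau$ be the first index with $w_\tau\le3$. Set $h=M_\tau u_\tau$, where
$$M_tu=-\big(\langle u,\varphi_1(z)\rangle\nabla_x\Gamma_t,\ \Gamma_tD_zu\big),$$
and set $h=0$ if there is no such index. Note that $M_tu_t=-\nabla(\Gamma_ty_t)$. Since $\|\nabla_x\Gamma_t\|_\infty\le2/\sqrt n$, each $M_t$ satisfies (6). The oracle draws
$$g=\nabla f-h+\Xi(h).$$
Centering at most doubles $L^p$ sizes, so the rescaled oracle satisfies Assumption 2.2.

Consider a point with $w_s<1$ for all $s\ge t$. Near it $f=f_t$, and $\tau\le t$ is determined by $w_1,\dots,w_{t-1}$. If also $y_t<1/4$, then $f=f_{t-1}-\Gamma_ty_t$ nearby, and $\Gamma_t$ vanishes nearby when $\tau<t$. Therefore
$$g=\begin{cases}\nabla f_{t-1}-M_\tau u_\tau+\Xi(M_\tau u_\tau)&\text{if }w_s\le3\text{ for some }s<t,\\ \nabla f_{t-1}+\Xi(M_tu_t)&\text{otherwise.}\end{cases} \tag{7}$$
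Apart from the displayed $u_t$, this formula involves only $(v_s,u_s)_{s<t}$.

*An idealized game.* Draw all the vectors independently and uniformly from $\mathcal U$, and start in stage 1. In stage $t$, answer a query with $y_t<1/4$ by (7). Answer a query with $y_t\ge1/4$ by the oracle for $f_t$, and then begin stage $t+1$. Stop when stage $T$ ends. Treat the output as query $N+1$, and suppose that $N\le Tn/(10^4\iota)$.

Call a query in stage $t$ *bad* if $w_s\ge1$ for some $s\ge t$. The vector $v_s$ is first used to answer the last query of stage $s$. Queries in stages up to $s$ are therefore generated independently of it. By Hoeffding's inequality, the probability that some query is bad or that the vectors are not good is at most
$$(N+1)Te^{-n/(8R^2)}+T^2e^{-n/(2R^2)}\le\frac1{100}.$$
The last inequality uses $n\ge d_0/3$ and the lower bound on $\iota$. Outside this event, the game and the real interaction coincide under the natural coupling. By Lemma C.1, success then requires all $T$ stages to end within $N$ queries.

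*The length of a stage.* Condition on the history at the start of stage $t$, on $(v_s,u_s)_{s<t}$, and on the algorithm's randomness. The vector $u_t$ is still uniform. Let $k=\lfloor n/(5000\iota)\rfloor$, and run $k$ auxiliary rounds that always use (7). They agree with the game until the stage ends. The first case of (7) can be simulated without $u_t$, so their transcript satisfies $I(u_t;\mathcal Y)\le n/5000$.

Let $E$ be the event that one of these $k$ queries has $y_t\ge1/4$. If $u_t$ were independent of $\mathcal Y$, its probability would be at most $ke^{-n/128}\le e^{-n/256}$. Data processing for relative entropy gives
$$\mathbb P(E)\le\frac{I(u_t;\mathcal Y)+\log2}{n/256}\le\frac1{10}.$$
The expected number of stages that end within $k$ queries is thus at most $T/10$. Finishing within $N$ queries requires at least $T/2$ such stages, which has probability at most $1/5$. Hence some good instance has success probability below $2/3$. ∎

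### C.3 The lower bound in Theorem 4.1

Let $n=\lfloor\rho/2\rfloor$, so that $\kappa\le3n$, and let $\pi=(160\epsilon/\nu)^q$. With probability $\pi$, let
$$\Xi(h)=\pi^{-1}\big(h+\sqrt{\kappa/n}\,Z\big),$$
where $Z$ is standard Gaussian in $\mathbb R^{2n}$. Otherwise let $\Xi(h)=0$. Since $\|h\|\le6$, the sizes are $(8\sqrt\kappa\,\pi^{-1/q},\,8\pi^{-1/q})$, as Proposition C.2 requires.

Let $\mathbb P_u$ be the law of the transcript given $u$, and let $u^{(i)}$ be $u$ with its $i$-th sign flipped. Independence of the signs and convexity give
$$I(u;\mathcal Y)\le\sum_iI(u_i;\mathcal Y\mid u_{-i})\le\sum_i\mathbb E_u\,\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{(i)}}).$$
In one round, let $\Pi$ project onto the column space of the active rows of $P$. By the chain rule, this round contributes at most
$$\sum_i\frac{2\pi}\kappa\|\Pi Me_i\|^2\le\frac{50\pi}\kappa\min\{r,2n\}=:\iota .$$
Proposition C.2 gives $rN\gtrsim\max\{r,n\}\,\mathcal N$. ∎

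### C.4 The multiscale channel

**Lemma C.3.** *Suppose that every allowed sketch selects at most $s$ active coordinates. Assume either that*

- *(a) the allowed sets are the blocks of a fixed partition, or*
- *(b) $p>p_*$.*

*For every $0<\pi<c$, there is a channel with leakage $C\pi$ and sizes*
$$\hat\sigma=C\sqrt s\,\pi^{-1/q},\qquad \hat\nu=C\big(1+\sqrt{s/n}\,\pi^{-1/q}\big).$$

*Proof.* **Step 1: parameters.** We choose $a,b\ge0$ such that
$$a(2-p)<2(p-1),\qquad b<p,\qquad b\le1+a. \tag{8}$$
In case (a), take $a=b=0$. In case (b), we also require
$$2a+b>2. \tag{9}$$
For $p=2$, take $a=b=1$. For $p_*<p<2$, take $(a,b)=(1-\delta)\big(\frac{2(p-1)}{2-p},\,p\big)$ with $\delta>0$ small. Then (8) holds. So does (9), because $\frac{4(p-1)}{2-p}+p>2$ is equivalent to $p^2-8p+8<0$.

Put
$$\beta=\frac1{8s},\qquad \beta_j=2^{-aj}\beta,\qquad \pi_j=2^{(1+a)j}\pi,\qquad \pi_j'=2^{bj}\pi,\qquad \Lambda_j=\frac1{\pi_j\beta_j}=\frac{2^{-j}}{\pi\beta}.$$
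Assume $\pi<2^{-a-4}$, and let $J$ be the first index with $\pi_J\ge2^{-a-4}$. Then $\sum_{j\le J}(\pi_j+\pi_j')\le4\pi_J\le1/2$.

**Step 2: construction.** To draw $Y\in\mathbb R^{2n}$, first draw a regime from the following table. With the remaining probability, set $Y=0$.

| Regime | Probability | Nonzero values of each entry |
|---|---|---|
| Level $j$, $0\le j<J$ | $\pi_j$ | $\Lambda_j$ with probability $\beta_j$, and $-\Lambda_{j+1}$ with probability $2\beta_j$ |
| Level $J$ | $\pi_J$ | $\Lambda_J$ with probability $\beta_J$ |
| Mask $j$, $0\le j\le J$ | $\pi_j'$ | each of $\pm\Lambda_j,\pm\Lambda_{j+1}$ with probability $\beta$ |

In case (b), the entries are independent given the regime. In case (a), the blocks are independent given the regime, and each block has at most one nonzero entry. This is possible because $4s\beta\le1$.

The entries are centered in every regime except level $J$, so $\mathbb EY_i=\pi_J\beta_J\Lambda_J=1$. Independently of $Y$, draw signs $\theta_i$ with $\mathbb E\theta_i=\sqrt n\,h_i/4$, and set
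$$\Xi(h)=\frac4{\sqrt n}\,\theta\odot Y .$$
This vector has mean $h$.

**Step 3: sizes.** Let $V$ be the second moment of an entry given the regime. It is at most $3\beta_j\Lambda_j^2$ at level $j$, and at most $3\beta\Lambda_j^2$ at mask $j$. By (8),
$$\mathbb EV^{p/2}\lesssim\pi^{1-p}\beta^{-p/2}\sum_{j\ge0}\Big(2^{j(1-p+a(2-p)/2)}+2^{j(b-p)}\Big)\lesssim\big(\sqrt s\,\pi^{-1/q}\big)^p .$$
Given any regime other than level $J$, distinct entries satisfy $\mathbb EY_iY_{i'}=0$. Given level $J$, they satisfy $0\le\mathbb EY_iY_{i'}\le\pi_J^{-2}\le C$. Conditionally on the regime and on $\theta$, we therefore have
$$\mathbb E\|Y\|^2=2nV,\qquad \mathbb E\langle v,\theta\odot Y\rangle^2\le V+Cn\quad(\|v\|=1).$$
Jensen's inequality gives the stated sizes.

**Step 4: reduction to approximate symmetry.** Fix the set $S$ of active coordinates selected by an allowed sketch. Let $Q$ be the law of $Y_S$, and let $\bar Q$ be its average over all coordinate sign changes. It suffices to prove
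$$\mathrm{KL}(Q\|\bar Q)\le C\pi. \tag{10}$$
Indeed, by sign invariance and convexity, the law of $\theta_S\odot Y_S$ is then within relative entropy $C\pi$ of $\bar Q$ for every $h$. Since $\bar Q$ does not depend on $h$, each round carries conditional information at most $C\pi$ about $u$.

The key identity is
$$2\pi_j\beta_j=\pi_{j+1}\beta_{j+1}. \tag{11}$$
It says that an entry takes the value $-\Lambda_{j+1}$ at level $j$ exactly as often as it takes the value $\Lambda_{j+1}$ at level $j+1$. Only the value $\Lambda_0$ is unmatched.

In case (a), it follows that $Q=\bar Q$ except at the vectors $\pm\Lambda_0e_i$. These have total mass at most $3s\pi\beta\le\pi$, and $Q\le2\bar Q$ on them. This proves (10) in case (a).

**Step 5: arbitrary subsets.** For signed measures on the support of $\bar Q$, write $\|E\|_*^2=\sum_yE(y)^2/\bar Q(y)$. Then $\mathrm{KL}(Q\|\bar Q)\le\|Q-\bar Q\|_*^2$. Averaging over sign changes is an orthogonal projection for this norm.

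Let $Q_j$ be the law of $Y_S$ at level $j$. Let $Q_j^1$ give each vector with exactly one nonzero entry the probability listed for that entry in the table. Let $E_j$ be the restriction of $Q_j-Q_j^1$ to nonzero vectors. By (11),
$$Q=(\text{a sign-invariant measure})+Q^{\rm top}+\sum_j\pi_jE_j,$$
where $Q^{\rm top}$ gives mass $\pi\beta$ to each $\Lambda_0e_i$, $i\in S$. Consequently,
$$\|Q-\bar Q\|_*\le\|Q^{\rm top}\|_*+\sum_j\pi_j\|E_j\|_* .$$

Suppose that $y$ has $l$ nonzero entries, all in $\{\pm\Lambda_j,\pm\Lambda_{j+1}\}$. Mask $j$ gives
$$\bar Q(y)\ge\pi_j'\beta^l(1-4\beta)^s\ge\pi_j'\beta^l/2 .$$
In particular, $\|Q^{\rm top}\|_*^2\le2s\pi\beta=\pi/4$.

For $l=1$, we have $|E_j(y)|\le3s\beta_jQ_j^1(y)$. For $l\ge2$, the value $E_j(y)=Q_j(y)$ is at most the product of the probabilities of the nonzero entries. Put $\omega_j=5s\beta_j^2/\beta=\frac58\,2^{-2aj}$. Summing over $y$ gives
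$$\|E_j\|_*^2\le\frac2{\pi_j'}\Big[(3s\beta_j)^2\omega_j+\sum_{l\ge2}\frac{\omega_j^l}{l!}\Big]\le\frac{2^{-4aj}}{\pi_j'} .$$
Thus $\pi_j\|E_j\|_*\le\sqrt\pi\,2^{j(1-a-b/2)}$, which is summable by (9). This proves (10). ∎

### C.5 The lower bounds in Section 5

Suppose that Lemma C.3 applies, with $s\le2\kappa$, $\kappa\le3n$ and $n\ge d_0/3$. Choose $\pi=(C_1\epsilon\sqrt s/\sigma)^q$ with $C_1$ large. Since $\epsilon\le c\nu$, this value is admissible and the sizes meet the requirements of Proposition C.2. We obtain
$$N\gtrsim\frac{L\Delta}{\epsilon^2}\,n\Big(\frac\sigma{\epsilon\sqrt s}\Big)^q=\mathcal N\,\frac ns\Big(\frac\kappa s\Big)^{q/2-1}. \tag{12}$$

**Theorem 5.1.** Take $s=\lceil\kappa/m\rceil\le r$ active coordinates in each block, discarding one if the total is odd. Then $n\asymp ms$ and $\kappa/s\ge\min\{\kappa,m\}/2$. Substituting in (12) and multiplying by $r$ gives the claim.

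**Corollary 5.2.** Take $n=\lfloor\rho/2\rfloor$, and spread the active coordinates so that each block has at most $s=\lceil\kappa/m\rceil$ of them. By (12),
$$rN\gtrsim r\mathcal N\min\{\kappa,m\}^{q/2}\ge d\mathcal N .$$
Theorem 4.1 gives $\mathrm{OC}_{\rm all}(1)\lesssim d^{2/q}\mathcal N$, and $1-2/q=(2-p)/p$.

**Theorem 5.3(1).** Apply (12) with $n=\lfloor d/2\rfloor$ and $s=r$. When $r=1$, the allowed sets form a partition.

**Theorem 5.3(2).** Use the same $n$ and $s$. Apply Lemma C.3 with moment exponent $6/5>p_*$ and $\pi=c_1(r/d)^3$, where $c_1$ is small. The sizes are $O(\sqrt d)$ and $O(1)$ in $L^{6/5}$, and hence in $L^p$.

Now output $\Xi(h)/\tilde\pi$ with probability $\tilde\pi=(C_1\epsilon/\nu)^q$, and zero otherwise. This multiplies the $L^p$ sizes by $\tilde\pi^{-1/q}$, so they meet the requirements of Proposition C.2. By convexity, it multiplies the bound (10) by $\tilde\pi$. Hence $rN\gtrsim r\mathcal N(d/r)^3=d\mathcal N(d/r)^2$. ∎

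## Appendix D. Missing Proof for Pairs of Coordinates

We prove Theorem 5.3(3). Let $p<p_*$ and rescale so that $\nu=1$. At a fixed point, we estimate $\mu=\nabla F(x)$ to accuracy $O(\epsilon)$. The estimator clips at a low level, except on a small subspace that it learns from pairs of coordinates. Define
$$\Lambda=\Big(\frac{\sqrt d}\epsilon\Big)^{1/(p-1)},\quad t=d^{-1/(4-3p)},\quad \lambda=\Lambda t^{2-p},\quad \alpha=\Lambda t,\quad \vartheta=\epsilon^2\alpha^p,\quad k_*=\frac{d\lambda^{2-p}}\vartheta .$$
Direct substitution gives
$$k_*=t^{-(p-1)(4-p)}=d^{1-\gamma}\ge1,\qquad dk_*\lambda^p=\Lambda^p,\qquad d\lambda^{2-p}\le k_*\Lambda^{2-p}. \tag{13}$$
For $p<p_*$ we have $\frac{p-1}{4-3p}<\frac1{2\sqrt2}$ and $q>6$. Therefore
$$\alpha^{1-p}\le\epsilon d^{-1/7},\qquad \alpha^{-p}\le\epsilon/\sqrt d. \tag{14}$$

**Step 1: centering.** Take the median of $O(\log d)$ samples of each coordinate. With probability $0.99$, the resulting vector $\mu_0$ satisfies $\|\mu_0-\mu\|_\infty\le4$. Condition on such a $\mu_0$, and put $X=g-\mu_0$ for a fresh $g$. By (2), $\mathbb E\|X_S\|^p\lesssim|S|^{p/2}$ for every $S$. Let $X^\lambda$ be $X$ with each entry clipped to $[-\lambda,\lambda]$, and let $\Sigma=\mathbb E[X^\lambda(X^\lambda)^\top]$.

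**Step 2: the bias is small wherever $\Sigma$ is small.** We claim that
$$|\langle v,\mathbb EX-\mathbb EX^\lambda\rangle|\lesssim\epsilon\quad\text{if }\|v\|=1\text{ and }v^\top\Sigma v\le3\vartheta. \tag{15}$$
Let $E=\{\|X\|>\alpha\sqrt d\}$, so that $\mathbb P(E)\lesssim\alpha^{-p}$. Write
$$\mathbb EX-\mathbb EX^\lambda=\mathbb E[X1_E]-\mathbb E[X^\lambda1_E]+b,\qquad b=\mathbb E[(X-X^\lambda)1_{E^c}].$$
By Hölder's inequality and (14), the first term has norm at most $\mathbb P(E)^{1/q}+4\sqrt d\,\mathbb P(E)\lesssim\epsilon$. Along $v$, the second term is at most $(\mathbb P(E)\,v^\top\Sigma v)^{1/2}\lesssim\epsilon$ in absolute value.

For the third term, use $|X_i-X_i^\lambda|\le X_i^2/\lambda$. For every $S$,
$$\sum_{i\in S}|b_i|\le\frac{\mathbb E[\|X_S\|^21_{E^c}]}\lambda\lesssim|S|^{p/2}\,\frac{(\alpha\sqrt d)^{2-p}}\lambda .$$
The $i$-th largest entry of $|b|$ is therefore $O(i^{p/2-1}(\alpha\sqrt d)^{2-p}/\lambda)$. Summing squares gives $\|b\|\lesssim\sqrt d\,\alpha^{2-p}/\lambda=\epsilon$. This proves (15).

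**Step 3: learning the subspace.** Estimate each $\Sigma_{ij}$, $i\le j$, by the average over $n_1$ separate queries of the pair $(i,j)$. Call the resulting symmetric matrix $\hat\Sigma$.

We use the matrix Bernstein inequality [14]. If independent centered symmetric $d\times d$ matrices $U_l$ satisfy $\|U_l\|\le B$ and $\|\sum_l\mathbb EU_l^2\|\le V$, then
$$\mathbb P\Big(\Big\|\sum_lU_l\Big\|\ge\vartheta\Big)\le2d\exp\Big(-\frac{\vartheta^2}{2V+2B\vartheta/3}\Big).$$
For $\hat\Sigma-\Sigma$, we may take $B=2\lambda^2/n_1$ and $V\lesssim d\lambda^{4-p}/n_1$. With $n_1=\lceil Ck_*\lambda^2\vartheta^{-1}\log d\rceil$, we get $\|\hat\Sigma-\Sigma\|\le\vartheta$ with probability $0.99$. By (13) and $\Lambda^p\ge d^3$, the number of queries is
$$O(d^2n_1)=O(d^2+dk_*^2\lambda^p\log d)=O(k_*\Lambda^p\log d).$$

Let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\vartheta$. By Weyl's inequality, its rank is at most $\operatorname{tr}\Sigma/\vartheta\lesssim k_*$. Every unit vector in its kernel satisfies $v^\top\Sigma v\le3\vartheta$.

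**Step 4: the estimate.** Query each coordinate separately $n_2=\lceil k_*\Lambda^{2-p}/\epsilon^2\rceil$ more times. This takes $O(k_*\Lambda^p)$ queries. Let $\bar X^\Lambda$ and $\bar X^\lambda$ be the empirical means at the two clipping levels, and return
$$\hat\mu=\mu_0+\Pi\bar X^\Lambda+(I-\Pi)\bar X^\lambda .$$
The bias on the range of $\Pi$ is $O(\sqrt d\,\Lambda^{1-p})=O(\epsilon)$. On its kernel, the bias is $O(\epsilon)$ by (15). Each empirical mean has independent coordinates, so by (13) the total variance is
$$O\big((k_*\Lambda^{2-p}+d\lambda^{2-p})/n_2\big)=O(\epsilon^2).$$
Hence $\|\hat\mu-\mu\|\le C\epsilon$ with probability at least $0.9$.

**Step 5: optimization.** Run the estimator with a small constant multiple of $\epsilon$, and apply majority selection to $O(\log(L\Delta/\epsilon^2))=O(\log d)$ independent copies. Use the result in each of $\lceil20L\Delta/\epsilon^2\rceil$ steps of (4). With probability $0.9$, every gradient error is at most $\epsilon/4$. On that event, at least $4/5$ of the iterates have gradient norm at most $\epsilon$, so a random iterate succeeds. The total cost is
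$$O\Big(\frac{L\Delta}{\epsilon^2}\,k_*\Lambda^p\log^2d\Big)=O\big(d\mathcal N\,d^{\,q/2-1-\gamma}\log^2d\big).\qquad∎$$
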